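# HOW MUCH OF A GAUSSIAN LEAST-SQUARES LOCAL UPDATE DO EARLY LOGS DETERMINE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well can early logs predict a later local update when every child covariance is known? We answer this for $K$ equal least-squares children whose Gaussian features share one covariance. The dimension grows, and the total number of examples per feature tends to $\nu>K$. For exact logs and Gaussian label noise, we compute the smallest limiting mean-square error of any predictor, at every finite horizon and ridge penalty. Without a penalty, the fraction $u_r$ of the converged update's variance that $r<K$ logs leave unexplained satisfies
$$\prod_{j=1}^r\frac{K-j}{\nu-j}\;\le\;u_r\;\le\;\frac{K-r}{\nu-r}.$$
Isotropic features attain the lower bound, and widely spread spectra approach the upper bound. Each error formula also gives a lower bound for worst-case labels of bounded norm. The results limit what covariance-aware recovery can achieve on typical Gaussian data.

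## 1 INTRODUCTION

A local update averages the parameters that several children reach by gradient descent on their own losses (McMahan et al., 2017). Anonymous (2026) asks when the first few averages, called logs, determine a later one. That work gives sharp bounds from spectral information, attained on specially constructed loss pools. The radius for a given pool is left undetermined (their Table 1).

Their ridge experiment suggests that given pools can be much easier. A readout that knows the child covariances settles comparisons that the spectral bound cannot. They do not claim that this readout is optimal (their Appendices L.2 and W). We ask how far it could be improved.

We let the readout know every feature vector and compute its optimal error on Gaussian least-squares data. For the converged unpenalized update, the answer lies between two laws. In the easiest case, the $j$th log multiplies the remaining variance by $(K-j)/(\nu-j)$. In the hardest case, only the last of these factors applies, so the variance falls about linearly in the number of logs when $\nu\gg K$.

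Our contributions, all in this Gaussian proportional limit, are:

1. The exact optimal error for the converged unpenalized update, with sharp lower and upper bounds over feature covariances.
2. The exact optimal error at every finite horizon and ridge penalty, through a finite recursion.
3. A lower bound on the worst-case recovery radius of a typical pool, under child-wise label constraints.

**Relation to closest work.** The case $r=1$ of Theorem 1 recovers the efficiency $(\nu-K)/(\nu-1)$ of one-shot averaging found by Dobriban & Sheng (2021). That value is the same for all covariances, which is no longer true for $2\le r<K$. Paquette & Trogdon (2023) obtain product formulas for single-vector conjugate gradients on one white Wishart matrix. Our isotropic calculation is a block form of their bidiagonalization. Our lower bound also uses the principle that adaptive queries leave a fresh corner of a Gaussian or Wishart matrix (Braverman et al., 2020).

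Two further ingredients are borrowed. Replacing $K$ children by one larger matrix adapts the relation between free sums and free compressions (Nica & Speicher, 2006, Lecture 14). Equation (2) is a scatter equation of the type studied by Maronna (1976). It is also a rank-one case of the block Wishart equation (see Montanari & Saeed, 2026). The new results are the optimal errors for several logs and their sharp range over covariances.

## 2 Known features, hidden labels

Fix $K\ge2$. Child $k$ has features $X_k\in\mathbb R^{n\times d}$, labels $Y_k\in\mathbb R^n$ and loss
$$F_k(w)=\frac{\|X_kw-Y_k\|^2}{2n}+\frac{\alpha}{2}\|w\|^2,\qquad \alpha\ge0 .$$
All feature rows are independent $\mathcal N(0,\Sigma)$. Put $N=Kn$. We let $d\to\infty$ with
$$N/d\to\nu>K,\qquad \gamma:=K/\nu=\lim d/n<1 .$$
The eigenvalues of $\Sigma$ stay in a compact subinterval of $(0,\infty)$, and their empirical law converges to $\mathcal H$. These assumptions hold throughout.

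Each child takes $m$ full-batch gradient steps of fixed size $\eta>0$ from a known input, and $P_m$ is the average endpoint. For $\alpha=0$, let $P_\infty$ be the average of the child minimizers. It is the limit of $P_m$ at stable step sizes.

A *depth-$r$ readout* $\widehat P$ is any measurable function of $\Sigma$, all the $X_k$ and the exact logs $P_1,\dots,P_r$. The first log reveals $\sum_kX_k^\top Y_k$, hence the fitted head and the unsplit endpoint $U_L$. Predicting $P_L$ is therefore the same problem as predicting the repartitioning gap $P_L-U_L$.

We measure error in score space in two ways:
$$\mathcal M_{r,L}=\inf_{\widehat P}\ \mathbb E\big[\|\Sigma^{1/2}(\widehat P-P_L)\|^2\mid X\big],\qquad
\mathcal R_{r,L}=\inf_{\widehat P}\ \sup_{\max_k\|Y_k\|^2\le n}\|\Sigma^{1/2}(\widehat P-P_L)\| . \tag{1}$$
In $\mathcal M_{r,L}$, the labels are $Y_k=X_k\theta+\xi_k$ with independent standard Gaussian noise. The readout may know $\theta$, although the optimal one does not use it. The constraint in $\mathcal R_{r,L}$ is the single-output form of the label-feasibility set in Anonymous (2026, Appendix L.2).

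Table 1: Optimal recovery from $r$ logs when all features are known.

| Target | What follows | Result |
|---|---|---|
| Any horizon, $r\ge K$ | Exact identification, almost surely | Appendix A |
| $P_\infty$, $\alpha=0$, $r<K$ | Exact error and its sharp range over $\mathcal H$ | Theorem 1 |
| $P_L$, any $\alpha$, $r<\min\{K,L\}$ | Exact error, always positive | Theorem 2 |
| Worst-case labels, in both cases | $\mathcal R^2\ge\nu\lim\mathcal M-o_P(1)$ | Corollary 2 |

## 3 What early logs leave undetermined

Fix $1\le r<K$ and put $v(x)=(1,x,\dots,x^{r-1})^\top$. For $0\le t\le1$, let $\mu_t$ be the generalized Marchenko–Pastur law whose $j$th free cumulant is
$$\frac{K-1+t^j}{\nu}\int\lambda^j\,d\mathcal H(\lambda).$$
It has compact support in $[0,\infty)$ and no atoms except at zero (Marchenko & Pastur, 1967; Silverstein & Choi, 1995). Appendix C shows that exactly one positive-definite $r\times r$ matrix $\Omega$ satisfies
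$$\Omega=\int vv^\top\,d\omega,\qquad d\omega(x)=\frac{\nu\,d\mu_0(x)}{1+v(x)^\top\Omega^{-1}v(x)} . \tag{2}$$
The measure $\omega$ is the spectral mass that the logs have not absorbed. Its total mass is $\nu-r$.

**Theorem 1 (Sharp range of the optimal error).** *Let $\alpha=0$ and $1\le r<K$. Then $\mathcal M_{r,\infty}\to u_r/(\nu-K)$ in probability, where*
$$u_r=1-\frac{\nu-K}{\chi_r},\qquad \chi_r=\min\Big\{\int p^2\,d\omega:\ \deg p<r,\ p(0)=1\Big\}. \tag{3}$$
*For every $\mathcal H$,*
$$\prod_{j=1}^r\frac{K-j}{\nu-j}\;\le\;u_r\;\le\;\frac{K-r}{\nu-r}. \tag{4}$$
*The left inequality is an equality for $\Sigma=I$. If $\log\lambda$ is uniform on $[0,\log\kappa]$ under $\mathcal H$, then $u_r$ tends to the right side as $\kappa\to\infty$.*

The total variance of $\Sigma^{1/2}P_\infty$ tends to $1/(\nu-K)$, so $u_r$ is the unexplained fraction. The best one-log prediction is the unsplit minimizer. Hence $u_r/u_1$ is the unexplained fraction of the mean-square repartitioning gap.

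The proof views the logs as a projection of the labels onto a block Krylov space. In the limit, the $K$ designs can be replaced by one Gaussian matrix, and each log then exposes $d$ new columns and rows of it. No choice of columns reduces the expected error faster than the product in (4). Isotropic features make an optimal choice at every step. Appendices A–D give the details.

**Corollary 1 (Required observation depth).** *In the setting of Theorem 1, let $s>0$. For every $\mathcal H$, achieving $u_r\le\gamma^s$ requires*
$$r\ge(K-1)\big(1-e^{-s/K}\big)\ge0.31\min\{K,s\}.$$
*For $\Sigma=I$, depth $\min\{K,\lceil s\rceil\}$ suffices, where $u_K=0$.*

**Three logs from eight children.** The ridge study of Anonymous (2026) has $K=8$, $\nu=32$ and $r=3$. At these proportions, (4) gives $1/29\le u_3/u_1\le155/203$. The optimal root-mean-square error is then between 18% and 88% of the converged gap, depending on the covariance. Their experiment has short horizons, a ridge penalty and non-Gaussian features, so these numbers are not a prediction of its outcome.

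## 4 When the target is a finite horizon

Write
$$\psi_L(x)=\eta\sum_{j=0}^{L-1}\big(1-\eta(x+\alpha)\big)^j=\sum_{a=0}^{L-1}c_ax^a .$$
For $\lambda>0$ and $t\in[0,1]$, define monic polynomials $f_a=f_a^{\lambda,t}$ by
$$f_0=1,\qquad f_{a+1}(x)=xf_a(x)+t\lambda\int f_a\,d\mu_t .$$
Define linear functionals $\omega_t$ on polynomials by $\omega_0(f)=\int f\,d\omega$ and
$$\frac{d}{dt}\,\omega_t(x^m)=\frac1\nu\sum_{\substack{a+b=m-1\\ a,b\ge r}}\int\lambda\,\langle f_a,f_b\rangle_t\,d\mathcal H(\lambda), \tag{5}$$
where
$$\langle f,g\rangle_t=\omega_t(fg)-\omega_t(fv)^\top\Omega^{-1}\omega_t(gv).$$
The right side of (5) involves only moments of order below $m$. Each moment is therefore found by integrating a known polynomial in $t$.

**Theorem 2 (Optimal error at every finite horizon).** *Fix $\alpha\ge0$, $\eta>0$, a finite $L$ and $1\le r<\min\{K,L\}$. In probability,*
$$\mathcal M_{r,L}\to\frac1{\nu^2}\sum_{a,b=r}^{L-1}c_ac_b\int\lambda^2\langle f_a,f_b\rangle_1\,d\mathcal H(\lambda)>0 . \tag{6}$$
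*For $L=r+1$ and $\Sigma=I$, this limit equals*
$$\frac{\eta^{2r+2}}{\nu}\prod_{j=1}^r\frac{(K-j)(\nu-j)}{\nu^2}. \tag{7}$$

Equation (7) is a typical-data counterpart of the first-disagreement bound in Anonymous (2026, Theorem 2). Appendix E proves the theorem.

## 5 From average error to worst-case recovery

**Corollary 2 (Radius of a typical pool).** *In the setting of either theorem, let $M$ be the limit of $\mathcal M_{r,L}$. Then $\mathcal R_{r,L}^2\ge\nu M-o_P(1)$. The bound is witnessed by two labelings of the same features with the same union objective and the same first $r$ logs. For $\Sigma=I$ and $\alpha=0$,*
$$\frac{\gamma^r}{1-\gamma}\prod_{j=1}^r\frac{1-j/K}{1-j/\nu}-o_P(1)\;\le\;\mathcal R_{r,\infty}^2\;\le\;\frac{4\gamma^r}{(1-\sqrt\gamma)^2}+o_P(1). \tag{8}$$

The upper bound in (8) comes from a scalar Chebyshev combination of the logs, whose coefficients use only a spectral interval. The product on the left is at least $1/2$ when $r(r+1)\le K$. In that range, for isotropic features, no readout improves this spectral bound by more than a factor depending on $\gamma$ alone.

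## 6 Discussion and conclusion

On Gaussian least-squares data, known covariances make $K$ logs sufficient. With fewer logs, a positive part of every later update remains undetermined, and Theorems 1 and 2 give its size. Since readouts may use all features, the lower bounds apply to any refinement of matrix recovery in this model.

The results are asymptotic, with $K$, $r$ and $L$ fixed. They assume equal children, a common Gaussian feature law and more examples than features in each child. The sharp range (4) concerns the converged unpenalized update. For the worst-case radius we give bounds and do not determine its limit.

**Reading guide.** Appendices A and B reduce the problem to one Gaussian matrix, and Appendix C derives (2). Appendix D proves Theorem 1 and Corollary 1. Appendices E and F prove Theorem 2 and Corollary 2.

## A Logs as a projection

Rotate the features so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Define
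$$W=n^{-1/2}\operatorname{diag}(X_1\Sigma^{-1/2},\dots,X_K\Sigma^{-1/2})\in\mathbb R^{N\times Kd},$$
$$\tilde\Sigma=I_K\otimes\Sigma,\qquad J=K^{-1/2}\mathbf 1_K\otimes I_d,\qquad G=W^\top W,\qquad T=W\tilde\Sigma W^\top .$$
Let $y$ be the stacked labels divided by $\sqrt N$. Summing the gradient steps shows that $\Sigma^{1/2}P_L$ equals $B_L^\top y$ plus a term independent of the labels, where
$$B_L=\psi_L(T)WJ\Sigma\quad(L<\infty),\qquad B_\infty=WG^{-1}J\quad(\alpha=0).$$
The polynomial $\psi_m$ has degree exactly $m-1$. The first $r$ logs are therefore equivalent to $A^\top y$, with
$$A=[\,WJ,\ TWJ,\ \dots,\ T^{r-1}WJ\,].$$
Let $Q$ project orthogonally onto $\operatorname{col}(A)^\perp$. The mean $WJ\Sigma^{1/2}\theta$ of $y$ lies in $\operatorname{col}(A)$. Given the features, $Qy$ is thus $\mathcal N(0,Q/N)$ and independent of the logs. The conditional mean of $B_L^\top y$ is $B_L^\top(I-Q)y$, and
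$$\mathcal M_{r,L}=\|QB_L\|_F^2/N. \tag{9}$$

Put $V_j=[J,\tilde\Sigma GJ,\dots,(\tilde\Sigma G)^{j-1}J]$, so that $A=WV_r$. The determinant of $V_K$ is a polynomial in the entries of $W$. It is nonzero for a block-diagonal $W$ with $\tilde\Sigma G=\operatorname{diag}(I,2I,\dots,KI)$, by the Vandermonde formula. Hence $V_K$ is almost surely invertible, and $A$ has rank $rd$ for $r\le K$. At $r=K$ we have $\operatorname{col}(A)=\operatorname{col}(W)$, so $QB_L=0$ for every $L$.

## B Replacing the children by one Gaussian matrix

Call the matrices of Appendix A the *split model*. In the *full model*, $W$ is instead an $N\times Kd$ matrix with independent $\mathcal N(0,1/N)$ entries, and all other matrices are defined by the same formulas. The rank argument above applies to both. In both, the spectrum of $G$ almost surely lies in a fixed compact subinterval of $(0,\infty)$ for large $d$ (Davidson & Szarek, 2001).

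**Lemma 1 (Equal limiting moments).** *For every word in $G$, $\tilde\Sigma$ and $JJ^\top$, its trace divided by $d$ converges in probability to the same constant in both models.*

*Proof.* Independent white Wishart matrices are almost surely asymptotically free from each other and from bounded deterministic matrices with convergent joint moments (Voiculescu, 1991; Collins & Śniady, 2006). At aspect ratio $\gamma$, their $j$th free cumulant is $\gamma^{j-1}$, and mixed cumulants vanish. For free families $(g_i)$ and $(a_i)$ with normalized trace $\tau$,
$$\tau(g_1a_1\cdots g_ma_m)=\sum_{\pi\in NC(m)}\kappa_\pi[g_1,\dots,g_m]\ \tau_{\pi^c}[a_1,\dots,a_m].$$
Here $NC(m)$ is the set of noncrossing partitions, $\kappa_\pi$ is the product of free cumulants over blocks, and $\pi^c$ is the Kreweras complement (Nica & Speicher, 2006, Theorem 14.4).

Words without $G$ are identical in the two models. Any other word is cyclically $Ga_1\cdots Ga_m$, with $a_i=b_i\otimes\Sigma^{s_i}$ and $b_i\in\{I_K,\mathbf 1\mathbf 1^\top/K\}$. In the split model, expand $G=\sum_ke_ke_k^\top\otimes G_k$. In both models the limit has the form
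$$\sum_{\pi\in NC(m)}\gamma^{m-|\pi|}\,\tau_{\pi^c}[\Sigma^{s_1},\dots,\Sigma^{s_m}]\ \beta_\pi .$$
In the full model, $\beta_\pi=K\tau_{\pi^c}[b_1,\dots,b_m]$. In the split model, $\beta_\pi=\sum\prod_i(b_i)_{k_ik_{i+1}}$, summed over cyclic index sequences that are constant on the blocks of $\pi$.

These two numbers agree. Each $b_i$ has constant diagonal $\tau(b_i)$, so both equal $K\prod_i\tau(b_i)$ when $\pi$ has one block. Otherwise, take an interval block $\{i,\dots,j\}$ of $\pi$. Summing over its index produces the factor $\tau(b_i)\cdots\tau(b_{j-1})$ and replaces $b_{i-1},b_j$ by their product, which is again one of the two allowed matrices. Deleting the block has the same effect on $\tau_{\pi^c}$: it removes the singletons $i,\dots,j-1$ and merges $i-1$ with $j$. Induction on the number of blocks completes the proof. □

Let $E_k$ project onto the rows of child $k$.

**Lemma 2 (Transfer of the residual).** *Suppose that, in the full model, $\|QB_L\|_F^2/d\to c$ and $\operatorname{tr}(A^\top A)^{-1}=O(d)$ almost surely. Then, in the split model, $\|E_kQB_L\|_F^2/d\to c/K$ in probability for every $k$.*

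*Proof.* For $\varepsilon>0$, put $Q_\varepsilon=I-A(A^\top A+\varepsilon I)^{-1}A^\top$. Then
$$\|(Q_\varepsilon-Q)B_L\|_F^2\le\|B_L\|_{\rm op}^2\,\operatorname{tr}\big[\varepsilon(A^\top A+\varepsilon I)^{-1}\big]. \tag{10}$$
On the bounded-spectrum event, $\|B_L\|_{\rm op}$ is bounded. Also, $G^{-1}$ and $(A^\top A+\varepsilon I)^{-1}$ are uniform limits of polynomials in $G$ and $A^\top A$. The $d\times d$ blocks of $A^\top A$ have the form $J^\top(\text{word})J$.

By Lemma 1, both $\|Q_\varepsilon B_L\|_F^2/d$ and $d^{-1}$ times the trace in (10) have constant limits common to the two models. The second limit is $O(\varepsilon)$ by hypothesis. By (10) in the full model, the first tends to $c$ as $\varepsilon\to0$.

In the split model, $\|E_kQ_\varepsilon B_L\|_F^2/d$ is likewise approximated by traces of polynomials in $G_1,\dots,G_K,\Sigma$. It therefore has a constant limit, which is the same for all $k$ by symmetry. Let $\varepsilon\to0$ and use (10) in the split model. □

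Appendices C–E work in the full model and verify the hypotheses of Lemma 2. Summing its conclusion over $k$ and using (9) gives the limits in Theorems 1 and 2.

## C The residual measure

Apply an orthogonal map $O\otimes I_d$ so that $J$ selects the first $d$ coordinates. This preserves $\tilde\Sigma$ and the law of $W$. Write $W=[Z,\widehat W]$, with $Z=[z_1,\dots,z_d]$, and put
$$S=\widehat W(I_{K-1}\otimes\Sigma)\widehat W^\top,\qquad T_t=S+tZ\Sigma Z^\top,\qquad T_{t,i}=T_t-t\lambda_iz_iz_i^\top .$$
Then $T_1=T$, and the eigenvalue law of $T_t$ converges almost surely to $\mu_t$ (Silverstein & Bai, 1995). The identity
$$T_t^j-S^j=\sum_{l<j}S^l(T_t-S)T_t^{j-1-l} \tag{11}$$
shows that $[Z,T_tZ,\dots,T_t^{r-1}Z]$ equals $[Z,SZ,\dots,S^{r-1}Z]$ times a block unit-triangular matrix. That matrix and its inverse are bounded. In particular, the column space is $\operatorname{col}(A)$ for every $t$.

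**Leaving out one column.** Let $A_i=[z_i,Sz_i,\dots,S^{r-1}z_i]$. Let $Q_i$ project onto the orthogonal complement of the columns of all $A_l$ with $l\ne i$. Then $Q_i-Q$ has rank $r$, and $z_i$ is independent of $(Q_i,T_{t,i})$.

For a matrix $M$ independent of $z_i$ and $0<\delta<1$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\Pr\big(|z_i^\top Mz_i-\operatorname{tr}M/N|>\delta\|M\|_{\rm op}\big)\le2e^{-cN\delta^2}$$
with an absolute constant $c>0$. Changes of bounded rank and norm alter normalized traces by $O(1/d)$. A union bound and Borel–Cantelli therefore give, for fixed $t$ and polynomials $f,g$, almost surely and uniformly in $i$,
$$\begin{aligned}\nu\,z_i^\top f(T_{t,i})Q_i\,g(T_{t,i})z_i&=d^{-1}\operatorname{tr}[Q\,(fg)(T_t)]+o(1),\\ z_i^\top f(T_{t,i})z_i&=\textstyle\int f\,d\mu_t+o(1).\end{aligned} \tag{12}$$

**Nondegeneracy.** Define a positive measure $\omega^{(d)}$ by $\int f\,d\omega^{(d)}=d^{-1}\operatorname{tr}[Qf(S)]$. Its mass is $N/d-r$. Fix a realization on which the preceding limits hold, and take a weakly convergent subsequence with limit $\omega$. Then $\omega\le\nu\mu_0$, and $\omega$ has mass $\nu-r$.

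Let $\Pi$ project onto $\ker S$, which has dimension $N-(K-1)d$. Since $\operatorname{col}(Z)\subset\operatorname{col}(A)$,
$$\operatorname{tr}(Q\Pi)\le\operatorname{tr}\Pi-\|\Pi Z\|_F^2/\|Z\|_{\rm op}^2\le N-(K-1)d-c'd$$
for some $c'>0$ and all large $d$. The last step uses the independence of $Z$ and $\Pi$. The nonzero eigenvalues of $S$ are bounded away from zero, so $\omega((0,\infty))\ge K-1-r+c'>0$. This part of $\omega$ has no atoms. Hence $\Omega=\int vv^\top d\omega$ is positive definite. By (12) at $t=0$,
$$\nu A_i^\top Q_iA_i\to\Omega\quad\text{uniformly in }i. \tag{13}$$

**The equation.** We have
$$I-Q=\sum_iA_i(A_i^\top Q_iA_i)^{-1}A_i^\top Q_i, \tag{14}$$
because the right side fixes every $A_l$ and annihilates $\operatorname{col}(A)^\perp$. Multiply by a polynomial $h(S)$, take traces and use (12). This gives
$$\int h\,d(\nu\mu_0-\omega)=\int h\,v^\top\Omega^{-1}v\,d\omega .$$
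The measures have compact support, so (2) holds.

**Uniqueness.** The map $\Psi(\Omega)=\nu\int vv^\top(1+v^\top\Omega^{-1}v)^{-1}d\mu_0$ is monotone, and $\Psi(s\Omega)\prec s\Psi(\Omega)$ for $s>1$. Given two fixed points, let $s$ be least with $\Omega_1\preceq s\Omega_2$. If $s>1$, then $\Omega_1\preceq\Psi(s\Omega_2)\prec s\Omega_2$, which contradicts minimality. By symmetry, $\Omega_1=\Omega_2$. Thus $\omega^{(d)}\to\omega$ and (13) hold along the whole sequence.

Finally, the matrices $(A_i^\top Q_iA_i)^{-1}$ are the diagonal blocks of the inverse Gram matrix of $[A_1,\dots,A_d]$. By (11) and (13), $\operatorname{tr}(A^\top A)^{-1}=O(d)$, as Lemma 2 requires.

## D The converged update

### D.1 Exact error

The identity $W^\top B_\infty=J$ gives $Z^\top B_\infty=I$ and $SB_\infty=0$. So the $i$th column $b$ of $B_\infty$ satisfies $A_i^\top b=v(0)$ and $A_l^\top b=0$ for $l\ne i$. Equations (13) and (14) yield
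$$\frac{\|(I-Q)B_\infty\|_F^2}{N}=\frac1N\sum_iv(0)^\top(A_i^\top Q_iA_i)^{-1}v(0)\to v(0)^\top\Omega^{-1}v(0)=\frac1{\chi_r}.$$
Also $B_\infty^\top B_\infty=(Z^\top\Pi Z)^{-1}$, a scaled inverse Wishart matrix with $N-(K-1)d$ degrees of freedom. Hence $\|B_\infty\|_F^2/N\to1/(\nu-K)$ almost surely, and its mean $d/(N-Kd-1)$ has the same limit. Subtraction proves (3).

These two limits make $\|B_\infty\|_F^2/N$ uniformly integrable. Therefore $\|QB_\infty\|_F^2/N$ also converges in mean.

### D.2 The lower bound and its equality case

Let $\mathcal V_j=\operatorname{col}(V_j)$ and $\mathcal K_j=W\mathcal V_j$, with $\mathcal V_0=\{0\}$. Both spaces have dimension $jd$. Moreover, $\mathcal K_r=\operatorname{col}(A)$ and
$$\mathcal V_{j+1}=\operatorname{col}(J)+\tilde\Sigma W^\top\mathcal K_j. \tag{15}$$
After step $j$, reveal $W$ on $\mathcal V_j$ and $W^\top$ on $\mathcal K_j$. Choose orthonormal bases adapted to these spaces, using only revealed data. In those bases,
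$$W=\begin{pmatrix}R_j&C_j\\0&W_j\end{pmatrix},\qquad W_j\in\mathbb R^{(N-jd)\times(K-j)d}.$$

We claim that $W_j$ has independent $\mathcal N(0,1/N)$ entries and is independent of the revealed data. This holds for $W_0=W$. By (15), $\mathcal V_{j+1}$ is known after step $j$. Rotate the columns of $W_j$ so that the first $d$ correspond to $\mathcal V_{j+1}\cap\mathcal V_j^\perp$. Then rotate the rows by a QR factorization of those $d$ columns:
$$W_j=\begin{pmatrix}R'&C'\\0&W_{j+1}\end{pmatrix}. \tag{16}$$
The row rotation depends only on the first $d$ columns. Thus $R'$, $C'$ and $W_{j+1}$ are independent of each other and of the past, and the last two have independent $\mathcal N(0,1/N)$ entries. This proves the claim. The matrix $NR'^\top R'$ is Wishart with $N-jd$ degrees of freedom.

Now $B_\infty^\top=J^\top W^+$, where $W^+$ is the pseudoinverse. Block elimination shows that its restriction to $\mathcal K_j^\perp$ is $\Gamma_jW_j^+$, with
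$$\Gamma_0=J^\top,\qquad \Gamma_j=J^\top\begin{pmatrix}-R_j^{-1}C_j\\ I\end{pmatrix}.$$
The matrix $\Gamma_j$ is known after step $j$. Split it as $[\Gamma',\Gamma'']$ to match (16). One more elimination gives
$$\Gamma_{j+1}=\Gamma''-\Gamma'R'^{-1}C' .$$
We have $\mathbb EC'=0$, $\mathbb E\,C'C'^\top=\frac{(K-j-1)d}{N}I$ and $\mathbb E(R'^\top R')^{-1}=\frac{N}{N-(j+1)d-1}I$. Conditionally on the first $j$ steps,
$$\mathbb E\|\Gamma_{j+1}\|_F^2=\|\Gamma''\|_F^2+q_{j+1}\|\Gamma'\|_F^2\ \ge\ q_{j+1}\|\Gamma_j\|_F^2, \tag{17}$$
where $q_j=(K-j)d/(N-jd-1)\le1$ for large $d$. Since $\mathbb E(W_r^\top W_r)^{-1}=\frac{N}{N-Kd-1}I$ and $\|\Gamma_0\|_F^2=d$,
$$\frac{\mathbb E\|QB_\infty\|_F^2}{N}=\frac{\mathbb E\|\Gamma_r\|_F^2}{N-Kd-1}\ \ge\ \frac{d}{N-Kd-1}\prod_{j=1}^rq_j .$$
Letting $d\to\infty$ proves the lower bound in (4).

For equality, we show that $\Gamma''=0$ at every step when $\Sigma=I$. At $j=0$, the rows of $\Gamma_0$ span $\mathcal V_1$. For $j\ge1$, we have $\operatorname{col}(J)\subset\mathcal V_j$, so the rows of $\Gamma_j$ lie in the row space of $C_j$. That space is the projection of $W^\top\mathcal K_j$ onto $\mathcal V_j^\perp$. By (15) with $\tilde\Sigma=I$, it lies in $\mathcal V_{j+1}$. Thus (17) is an equality throughout.

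### D.3 The upper bound and its sharpness

Taking $p=1$ in (3) gives $\chi_r\le\nu-r$. This is the upper bound in (4).

Now let $\mathcal H$ be log-uniform on $[1,\kappa]$. The spectrum of $\widehat W^\top\widehat W$ eventually lies in an interval $[a,b]\subset(0,\infty)$ that does not depend on $\kappa$. By the min–max principle, each ordered nonzero eigenvalue of $S$ is between $a$ and $b$ times the corresponding eigenvalue of $I_{K-1}\otimes\Sigma$. For $0<x<x'$, therefore,
$$\omega([x,x'])\le\nu\mu_0([x,x'])\le(K-1)\frac{\log\big(bx'/(ax)\big)}{\log\kappa}.$$
An admissible polynomial is $p(x)=\prod_l(1-x/\zeta_l)$, with at most $r-1$ complex roots. Fix $0<\delta<1$. For $x\ge0$ outside the intervals $[\delta|\zeta_l|,2|\zeta_l|]$, every factor has modulus at least $1-\delta$. Hence
$$\chi_r\ge(1-\delta)^{2r-2}\Big(\nu-r-(r-1)(K-1)\frac{\log(2b/(a\delta))}{\log\kappa}\Big).$$
Let $\kappa\to\infty$ and then $\delta\to0$. This gives $\chi_r\to\nu-r$ and completes the proof of Theorem 1. □

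### D.4 Observation depth

Bernoulli's inequality gives
$$\gamma\ \ge\ \frac{K-j}{\nu-j}=\Big(1+(\gamma^{-1}-1)\frac K{K-j}\Big)^{-1}\ \ge\ \gamma^{K/(K-j)} .$$
If $r\le K-2$ and $u_r\le\gamma^s$, then (4) implies
$$\frac sK\le\sum_{j=1}^r\frac1{K-j}\le\log\frac{K-1}{K-1-r}.$$
Rearranging gives the first bound of Corollary 1, which is trivial for $r\ge K-1$. The second follows from $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$ and $K\ge2$. For $\Sigma=I$, equality in (4) gives $u_r\le\gamma^r$. □

## E Finite horizons

### E.1 The moment recursion

Since $T_t=T_{t,i}+t\lambda_iz_iz_i^\top$, induction on $a$ and the second line of (12) give
$$T_t^az_i=f_a^{\lambda_i,t}(T_{t,i})z_i+o(1) \tag{18}$$
in norm, uniformly in $i$. Put $\tilde A_i=[z_i,T_{t,i}z_i,\dots,T_{t,i}^{r-1}z_i]$. Identity (11), with $T_{t,i}$ in place of $T_t$, shows that $Q_i\tilde A_i=Q_iA_i$. Consequently
$$Q=Q_i-Q_i\tilde A_i(A_i^\top Q_iA_i)^{-1}\tilde A_i^\top Q_i. \tag{19}$$

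We prove by induction on $m$ that $d^{-1}\operatorname{tr}(QT_t^m)\to\omega_t(x^m)$ almost surely, uniformly in $t$. Appendix C covers $t=0$. The projector $Q$ does not depend on $t$, and $QT_t^aZ=0$ for $a<r$. Hence
$$\frac{d}{dt}\operatorname{tr}(QT_t^m)=\sum_{\substack{a+b=m-1\\a,b\ge r}}\ \sum_i\lambda_i\,z_i^\top T_t^aQT_t^bz_i. \tag{20}$$
For $m\le2r$ the sum is empty, which starts the induction. For larger $m$, combine (12), (13), (18) and (19) with the convergence of moments up to order $a+b$. This gives
$$\nu\,z_i^\top T_t^aQT_t^bz_i=\big\langle f_a^{\lambda_i,t},f_b^{\lambda_i,t}\big\rangle_t+o(1) \tag{21}$$
uniformly in $i$, for each rational $t$. The two quantities compared are polynomials in $t$ of bounded degree, so the convergence is uniform on $[0,1]$. Dividing (20) by $d$ and integrating gives (5), and closes the induction.

Finally,
$$\frac{\|QB_L\|_F^2}{N}=\frac1N\sum_i\lambda_i^2\sum_{a,b=r}^{L-1}c_ac_b\,z_i^\top T^aQT^bz_i .$$
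Equation (21) at $t=1$ gives the limit in (6).

For positivity, note that $\omega_1$ is integration against a positive measure of mass $\nu-r$, dominated by $\nu\mu_1$. The atom of $\nu\mu_1$ at zero has mass $\nu-K$. Thus $\omega_1$ has an atomless part of mass at least $K-r>0$. Its moments up to order $2r$ agree with those of $\omega$, so $\langle F,F\rangle_1=\min_{\deg p<r}\omega_1((F-p)^2)$. The polynomial $F=\sum_{a\ge r}c_af_a$ has degree $L-1\ge r$, so this minimum is positive for every $\lambda$.

### E.2 The first unobserved horizon

Let $\Sigma=I$ and use the notation of Appendix D.2. Let $\Lambda_j$ be the component of $G^jJ$ in $\mathcal V_j^\perp$, which is known after step $j$. Then
$$\|QB_{r+1}\|_F=\eta^{r+1}\|W_r\Lambda_r\|_F .$$
The columns of $\Lambda_j$ lie in $\mathcal V_{j+1}$, so in the basis of (16) only its top block $\Lambda'$ is nonzero. Since $W^\top\mathcal K_j\subset\mathcal V_{j+1}$, we get $\Lambda_{j+1}=C'^\top R'\Lambda'$. Therefore
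$$\mathbb E\|\Lambda_{j+1}\|_F^2=\frac{(K-j-1)d}{N}\cdot\frac{N-jd}{N}\,\mathbb E\|\Lambda_j\|_F^2,\qquad \|\Lambda_0\|_F^2=d .$$
Multiplication by $W_r$ contributes the further factor $(N-rd)/N$. All moments of $\|W\|_{\rm op}$ are bounded in $d$, so the limit of the mean equals the limit in (6). This proves (7) and completes the proof of Theorem 2. □

## F Worst-case labels

Return to the split model and put $R=QB_L$. Lemma 2 gives $\|E_kR\|_F^2/d\to\nu M/K>0$, and $\|R\|_{\rm op}$ is bounded. For an independent standard Gaussian $g\in\mathbb R^d$, Chebyshev's inequality gives, in probability,
$$\|g\|^2/d\to1,\qquad \|E_kRg\|^2/d\to\nu M/K\quad(1\le k\le K).$$
Fix $0<\delta<1$ and put $y=(1-\delta)Rg/\|Rg\|$. With probability tending to one, $\|E_ky\|^2\le1/K$ for all $k$. This is the constraint $\|Y_k\|^2\le n$.

Since $A^\top y=0$, the labelings $y$ and $-y$ produce the same logs. They also give the same union objective, because $\sum_kX_k^\top Y_k=0$ and their norms agree. Half the distance between their targets is
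$$\|B_L^\top y\|=(1-\delta)\frac{\|R^\top Rg\|}{\|Rg\|}\ge(1-\delta)\frac{\|Rg\|}{\|g\|}\to(1-\delta)\sqrt{\nu M}.$$
Every readout errs by at least this amount on one of the two labelings. As $\delta$ is arbitrary, $\mathcal R_{r,L}^2\ge\nu M-o_P(1)$. Theorem 1 then gives the left side of (8).

For the right side, let $\Sigma=I$ and $\alpha=0$. The spectrum of $G$ lies within $o_P(1)$ of $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. The degree-$r$ Chebyshev polynomial $q$ for this interval, normalized by $q(0)=1$, has modulus at most $2\gamma^{r/2}$ there. Write $q(x)=1-xp(x)$. The readout $J^\top p(G)W^\top y$ is a scalar combination of the logs, once their known offsets are removed. Since $\|y\|\le1$, its error is
$$\|J^\top q(G)G^{-1}W^\top y\|\le\frac{2\gamma^{r/2}}{1-\sqrt\gamma}+o_P(1).$$
This proves Corollary 2. □
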